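\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem{lemma}{Lemma}
\newtheorem{assumption}{Assumption}
\newcommand{\e}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\PN}{\mathbb{P}_N}
\newcommand{\T}{\top}
\newcommand{\elw}{\hat\theta_{\rm ELW}}
\newcommand{\osc}{\operatorname{osc}}
\newcommand{\KL}{\operatorname{KL}}

\begin{document}

\title{Rate-optimal capture--recapture sampling and empirical likelihood weighting for convex M-estimation with big data}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Subsampling makes M-estimation with $N$ observations cheaper, at a price in accuracy. Fan, Liu, Liu and Qin combined a uniform pilot sample, a Poisson recapture and auxiliary moments through empirical likelihood weighting (ELW). Their estimator has error of order $n^{-1/2}$ for a subsample of size $n$. A later one-step method has error $n^{-1}+N^{-1/2}$ for smooth losses. We determine the best rate that a pilot and one pass through the data can deliver for general convex losses in fixed dimension $q$. First, with a pilot of size $m$, a recapture of size $r$ and $k\le r$ moments, we construct an ELW estimator with error of order $(mr)^{-1/2}k^{-1/(2q)}+N^{-1/2}$. The loss need not be differentiable. Second, we show that no choice of recapture probabilities, moment functions and estimator improves the first term in the worst case. The bounds match up to constants when the moments are known, and up to a logarithmic factor when they are computed in finite precision. Third, we deduce that ELW is as efficient as the full-data estimator once $n\gg N^{q/(2q+1)}$, and that this exponent cannot be lowered.
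\end{abstract}

\noindent{\it Keywords}: Big data; Capture--recapture sampling; Empirical likelihood; M-estimation; Minimax rate.

\section{Introduction}

Fitting a model to a very large dataset usually requires reading the data many times. A cheaper course is to fit a small pilot sample, use that fit to decide what to keep from a single pass through the data, and carry out the final fit on what was kept. Two things can be kept with little coordination between machines: a Poisson subsample, and sums over all observations. The question is how to choose them and how to combine them.

Much of the literature, such as \citet{wzm}, optimizes the sampling probabilities of an inverse probability weighted estimator. \citet{fan} viewed the two samples as a capture and a recapture, and extended the empirical likelihood weighting (ELW) of \citet{liufan} so that it matches auxiliary moments. Their main result (Theorem 2, with Theorem 3 for vanishing sampling fractions) covers general convex losses, including quantile regression. It states that ELW is asymptotically normal at the rate $n^{-1/2}$, with a covariance no larger than that of inverse probability weighting. Recent results on stratification \citep{mvrs} and on pooling the two samples \citep{wangxi} improve the constant or the second-order term at this rate.

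Faster rates arise when the moments depend on the pilot. \citet{mas} showed this for likelihood estimation. \citet{sos} proved that a one-step correction by the full-data gradient has error $O_p(n^{-1}+N^{-1/2})$, and is fully efficient when $n\gg N^{1/2}$. They assume that the loss has three Lipschitz derivatives. For quantile regression, \citet{pan} use a one-step update with an estimated density, and \citet{pk} keep about $N^{2/3}$ observations near a pilot fit and aggregate the rest. \citet{cdy} combine a local subsample with summaries in linear classification. We know of no result that passes the $N^{1/2}$ threshold in one such pass for all the losses of \citet{fan}, nor of a lower bound for the combination of a subsample with moments.

We obtain three results.
\begin{enumerate}
\item Under the loss condition of \citet{fan} and a nonsingular score covariance, a suitable recapture and suitable moments give ELW the error
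\begin{equation}\label{rate}
(mr)^{-1/2}k^{-1/(2q)}+N^{-1/2}.
\end{equation}
Here $m$ and $r$ are the sizes of the two captures, $k\le r$ is the number of moments, and $q$ is the dimension. For $m=r=k=n$, the first term is $n^{-1-1/(2q)}$. For smooth losses the same estimator attains $n^{-1-1/q}$.
\item The first term of \eqref{rate} is minimax optimal, jointly in $m$, $r$ and $k$, for $m,k\le r$. The lower bound allows arbitrary pilot-dependent probabilities and moment functions, and an arbitrary estimator.
\item Full-data efficiency holds when $n\gg N^{q/(2q+1)}$, with $O(N)$ loss evaluations in the pass. The exponent is below $1/2$ in every dimension and is best possible.
\end{enumerate}

Several ingredients have precedents. Calibration on fitted quantities is standard in survey sampling \citep{ds,ws}. Control variates at a reference parameter are used for nonsmooth losses by \citet{zt}, and parameter grids are combined with sampled differences in parametric integration \citep{hs}. The exponent $1/2+1/(2q)$ also governs half-space discrepancy \citep{alex,mat}. Our lower bound adapts the indexing arguments and harmonic analysis used for sketches of hinge and absolute losses \citep{andoni,llw}.

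Section~\ref{sec:elw} defines the estimator and gives its asymptotic properties. Section~\ref{sec:opt} establishes optimality, Section~\ref{sec:size} derives the required sample sizes, and Section~\ref{sec:disc} discusses the scope of the results. The proofs are collected in the supplementary material at the end.

\section{Empirical likelihood weighting estimation}\label{sec:elw}

\subsection{Setup}

Let $Z_1,\dots,Z_N$ be independent with distribution $F$. The loss $\ell(z,\theta)$ is finite and convex in $\theta\in\R^q$ and integrable in $z$, and $q$ is fixed. Write $\PN$ for the average over the data. Put $R(\theta)=\e\ell(Z,\theta)$ and $R_N(\theta)=\PN\ell(\cdot,\theta)$, with minimizers $\theta_0$ and $\hat\theta_N$. For a measurable subgradient $\dot\ell(z)$ at $\theta_0$, let
\[
\xi(z,t)=\ell(z,\theta_0+t)-\ell(z,\theta_0)-\dot\ell(z)^\T t,\qquad B=\e\{\dot\ell(Z)\dot\ell(Z)^\T\}.
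\]

\begin{assumption}\label{A1}
The distribution $F$ is fixed, $\e\dot\ell(Z)=0$, and $B$ is finite and positive definite. As $t\to0$, $\e\xi(Z,t)=t^\T Vt/2+o(\|t\|^2)$ for a positive definite $V$, and $\e\xi^2(Z,t)=o(\|t\|^2)$.
\end{assumption}

This is Assumption 2 of \citet{fan}, with nonsingularity of $B$ in the role of their nonsingularity condition on the constraints. It implies the following condition, which suffices for rates.

\begin{assumption}\label{A2}
The distribution $F$ may vary with $N$ within a class on which $\e\dot\ell(Z)=0$, $B\succeq c_0I$, and $\|\dot\ell(Z)\|^2$ is uniformly integrable. For $\|t\|\le t_0$,
\[
c_0\|t\|^2\le\e\xi(Z,t)\le C_0\|t\|^2,\qquad \e\xi^2(Z,t)\le\omega(\|t\|)\|t\|^2 .
\]
The positive constants $c_0,C_0,t_0$ and the function $\omega$ are common to the class, and $\omega(0+)=0$.
\end{assumption}

Results under Assumption~\ref{A2} hold along every sequence of distributions, and hence uniformly over the class.

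\subsection{ELW estimation with a risk table}

Let $e_1,\dots,e_q$ be the coordinate vectors and $Q(c,s)=\{\theta:\|\theta-c\|_\infty\le s\}$. We measure how much the loss of one observation bends near $c$ by
\begin{equation}\label{J}
J(z;c,s)=\frac{2}{qs}\sum_{j=1}^q\{\ell(z,c+2qse_j)+\ell(z,c-2qse_j)-2\ell(z,c)\}\ \ge 0 .
\end{equation}
Choose a radius $\delta$, a nominal recapture size $r$ and an integer $K$, and put $\eta=\delta/K$.

\medskip\noindent\emph{First capture.} Compute the M-estimator $\tilde\theta$ from a simple random sample of size $m$. Put $Q=Q(\tilde\theta,3\delta)$ and $\tilde J(z)=J(z;\tilde\theta,3\delta)$.

\medskip\noindent\emph{Second capture.} In one pass, draw independent Bernoulli indicators $D_i$ with probabilities
\begin{equation}\label{pi}
\pi_i=\min\Big[1,\ \frac rN\Big\{1+\frac{\tilde J(Z_i)}{\delta}\Big\}\Big].
\end{equation}
Let $S=\{i:D_i=1\}$. In the same pass, accumulate the \emph{risk table}
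\[
H(\theta)=R_N(\theta)-R_N(\tilde\theta),\qquad \theta\in\eta\mathbb Z^q\cap Q .
\]
This auxiliary information consists of $k\le(6K+1)^q$ sample moments.

\medskip\noindent\emph{Estimation.} Let $\theta^*$ minimize $H$ over $\eta\mathbb Z^q\cap Q(\tilde\theta,2\delta)$. For $j=1,\dots,q$, define
\[
h_j(z)=\frac{\ell(z,\theta^*+\eta e_j)-\ell(z,\theta^*)}{\eta},\qquad
\mu_j=\frac{H(\theta^*+\eta e_j)-H(\theta^*)}{\eta}.
\]
The weights $\hat p_i$ maximize
\begin{equation}\label{EL}
\sum_{i\in S}\log p_i+(N-|S|)\log\Big(1-\sum_{i\in S}p_i\pi_i\Big)
\end{equation}
subject to $p_i\ge0$, $\sum_Sp_i=1$ and $\sum_Sp_ih(Z_i)=\mu$. This is the empirical log-likelihood of \citet{fan}, with the marginal sampling probability left free as in \citet{liufan}. Finally,
\[
\elw=\arg\min_\theta\hat R(\theta),\qquad \hat R(\theta)=\sum_{i\in S}\hat p_i\ell(Z_i,\theta).
\]
If this is undefined, we take $\elw=\theta^*$. Only $q$ moment constraints enter the likelihood, however large the table is.

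We require
\begin{equation}\label{tune}
r\to\infty,\quad r/N\to0,\quad \delta\to0,\quad \sqrt N\delta\to\infty,\quad 1\le K\le\min(r,\sqrt N\delta).
\end{equation}
Let $E=\{\|\tilde\theta-\theta_0\|_\infty\le\delta\}$. A stochastic order statement holds \emph{on $E$} if it holds after multiplication by the indicator of $E$.

\begin{theorem}\label{upper}
Suppose that Assumption~\ref{A2} and \eqref{tune} hold. Let $\tilde\theta$ be any estimator computed before the second capture, and put $\epsilon=\delta/\sqrt{rK}$.
\begin{enumerate}
\item[(a)] The probability that $E$ occurs and the weights or the minimizer of $\hat R$ fail to exist tends to zero. On $E$, $|S|=O_p(r)$ and
\[
\elw-\theta_0=O_p(\epsilon+N^{-1/2}).
\]
\item[(b)] If Assumption~\ref{A1} holds, $P(E)\to1$ and $\sqrt N\epsilon\to0$, then
\[
\sqrt N(\elw-\hat\theta_N)=o_p(1),\qquad \sqrt N(\elw-\theta_0)\overset{d}{\longrightarrow}\mathcal N(0,V^{-1}BV^{-1}).
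\]
\item[(c)] If $\omega(s)=O(s^2)$, then (a) and (b) hold with $\epsilon$ replaced by $\epsilon'=\delta/(K\sqrt r)$.
\end{enumerate}
\end{theorem}

Let $m\to\infty$ and $m/N\to0$. The pilot has error $O_p(m^{-1/2})$ by Lemma~\ref{loc} below. With $\delta=Lm^{-1/2}$, the probability of $E$ exceeds any prescribed level below one for a large constant $L$, and tends to one if $L\to\infty$. Since $k\asymp K^q$, part (a) gives \eqref{rate}. Part (c) applies whenever the gradient of the loss has a square-integrable Lipschitz constant, and so covers the smoothness condition of \citet{sos}.

The gain comes from convexity. After calibration, only the change in a subgradient across a cell of width $\eta$ contributes sampling error. Convexity forces the mean size of this change to be $O(\eta)$, even when the loss has kinks. The change is also at most $\tilde J(Z_i)$, so the probabilities \eqref{pi} turn the bound on its mean into a variance bound of order $\delta\eta/r=\epsilon^2$.

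\subsection{Other forms of the auxiliary information}

The table can be replaced by three alternatives. The \emph{population table} uses $R$ in place of $R_N$. This corresponds to the known-moment convention in the theorems of \citet{fan}. The \emph{rounded table} rounds each $\ell(Z_i,\theta)-\ell(Z_i,\tilde\theta)$ to the nearest multiple of $N^{-2}$ before averaging.

The \emph{thinned table} avoids evaluating every loss at every lattice point. Put $\tilde h_j(z)=\{\ell(z,\tilde\theta+\delta e_j)-\ell(z,\tilde\theta)\}/\delta$. Draw further independent Bernoulli indicators $D_i'$ with probabilities $\pi_i'=\min\{1,rK\tilde J(Z_i)/(N\delta)\}$. With $0/0=0$, accumulate
\begin{equation}\label{thin}
H(\theta)=(\theta-\tilde\theta)^\T\PN\tilde h+\frac1N\sum_{i=1}^N\frac{D_i'}{\pi_i'}\{\ell(Z_i,\theta)-\ell(Z_i,\tilde\theta)-(\theta-\tilde\theta)^\T\tilde h(Z_i)\}.
\end{equation}
The observations with $D_i'=1$ need not be stored.

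\begin{proposition}\label{variants}
Theorem~\ref{upper}(a) holds for all three tables, and Theorem~\ref{upper}(b) holds for the rounded and thinned tables. On $E$, outside an event of vanishing probability, the rounded table can be recovered from $k$ integer sums modulo $N^3$. On $E$, the pass with the thinned table uses at most $(3q+1)N+O_p(rK^{q+1})$ loss evaluations.

For $K=1$, Theorem~\ref{upper} also holds with no table, taking $h=\tilde h$ and $\mu=\PN\tilde h$.
\end{proposition}

In particular, $q$ moments already give the rate $(mr)^{-1/2}+N^{-1/2}$ for all the convex losses considered here.

\section{Optimality of the capture--recapture plan}\label{sec:opt}

A \emph{one-pass plan with budgets $(m,r,k)$} observes $Z_1,\dots,Z_m$ and an independent random seed, and then chooses measurable functions $\pi$ and $h$. Next it observes $(D_i,D_iZ_i)$ for $i\le N$, where the $D_i$ are conditionally independent Bernoulli variables with probabilities $\pi(Z_i)$. It also receives one of two types of auxiliary information:
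\begin{enumerate}
\item[(I)] the exact value of $\int h\,dF$, where $h$ is integrable and takes values in $\R^k$;
\item[(II)] the sum $\sum_{i=1}^Nh(Z_i)$, where $h$ takes values in an abelian group with at most $2^k$ elements.
\end{enumerate}
The estimator $\hat\theta$ is any function of what has been observed. We require $\e\sum_iD_i\le r$ for each distribution under consideration.

Type I includes the estimator in Theorems 2 and 3 of \citet{fan}. Type II describes sums held in $k$ bits. Some limit on the precision of sample sums is necessary: if $b(z)$ is the index of the bin containing $z$, the single sum $\sum_i(N+1)^{b(Z_i)}$ encodes a whole histogram.

\begin{theorem}\label{lower}
Consider the median regression loss $\ell(z,\theta)=|y-x^\T\theta|/2$. There are positive constants $c,p,m_0$, depending only on $q$, with the following property. Whenever $m_0\le m\le\min(r^2,N)$ and $1\le k\le r$, there is a family $\mathcal F$ of distributions such that every one-pass plan of either type with budgets $(m,r,k)$ satisfies
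\[
\sup_{F\in\mathcal F}P_F\big\{\|\hat\theta-\theta_0(F)\|\ge c\,(mr)^{-1/2}k^{-1/(2q)}\big\}\ge p .
\]
The union $\mathcal F_*$ of these families satisfies Assumption~\ref{A2}. Each member satisfies Assumption~\ref{A1}, has covariates in $[0,1]^q$, and has conditional response density at most $3/8$.
\end{theorem}

The density bound gives $\e J(Z;\theta,s)\le Cs$ on $\mathcal F_*$ for every $\theta$. Thus the expected size of the recapture \eqref{pi} is at most $m+Cr$, which is $O(r)$ when $m\le r$.

Consequently, suppose that $m\to\infty$, $m,k\le r=o(N)$, and the first term of \eqref{rate} dominates. Then ELW with the population table attains the type I lower bound, up to constant factors in the error and budgets. With the rounded table it uses $O(k\log N)$ bits, and so attains the type II bound up to a power of $\log N$.

\section{Sample size determination}\label{sec:size}

With all three budgets of order $n$, an error of order $d\ge N^{-1/2}$ requires $n\asymp d^{-2q/(2q+1)}$, compared with $n\asymp d^{-2}$ for a root-$n$ estimator. The next result gives the size needed for full efficiency. We write $a\ll b$ for $a/b\to0$.

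\begin{corollary}\label{size}
\begin{enumerate}
\item[(a)] Suppose that Assumption~\ref{A1} holds and $N^{q/(2q+1)}\ll n\ll N$. Take
\[
m=r=n,\qquad \delta=Ln^{-1/2},\qquad K=\lceil L^3N/n^2\rceil,
\]
where $L\to\infty$ sufficiently slowly. Then the conclusions of Theorem~\ref{upper}(b) hold, and the table has $o(n)$ entries. With the thinned table, the pass uses at most $\{3q+1+o_p(1)\}N$ loss evaluations.
\item[(b)] If $n\ll N^{q/(2q+1)}$, no type I plan with $m,r,k\le n$ is root-$N$ consistent uniformly over $\mathcal F_*$. If $n\log N\ll N^{q/(2q+1)}$, the same is true of type II plans with $m,r\le n$ and $k=O(n\log N)$.
\item[(c)] Suppose that Assumption~\ref{A1} holds and a fixed number $T$ of passes is allowed, each starting from the preceding estimate. If $N^{q/\{q+T(q+1)\}}\ll n\ll N$, the conclusions of Theorem~\ref{upper}(b) are attainable with $m=r=n$ and $O(n)$ moments per pass.
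\end{enumerate}
\end{corollary}

For one pass, the thresholds in dimensions one, two and three are $N^{1/3}$, $N^{2/5}$ and $N^{3/7}$.

\section{Discussion}\label{sec:disc}

We have shown that ELW attains the optimal one-pass rate when the recapture follows the local curvature of the loss and the constraints are selected from a table of risks. The results are theoretical and concern fixed $q$. The table grows exponentially with $q$, so in larger dimensions the version with $q$ moments is the more realistic one.

The lower bound concerns the risk minimizer over a class with no uniform higher-order smoothness, and the conditional median in that class need not be linear. Smoother or correctly specified models may allow faster rates, and we do not claim that Theorem~\ref{upper}(c) is optimal. The bound does not cover procedures that update during the pass, such as averaged stochastic gradient descent. Nor does it cover plans that compute full-data moments before setting the recapture probabilities, since these read the data twice. We have not proved a lower bound matching Corollary~\ref{size}(c) for $T\ge2$.

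\bigskip
\begin{center}{\large\bf SUPPLEMENTARY MATERIAL}\end{center}
\appendix

\section{Two lemmas on convex losses}

In this section and the next, Assumption~\ref{A2} is in force. We use three published facts about finite convex functions on $\R^q$.
\begin{itemize}
\item A pointwise bounded sequence has a subsequence converging to a finite convex function \citep[Theorem 10.9]{rock}.
\item Pointwise convergence in probability to a deterministic function is uniform on compact sets \citep{pollard}.
\item Suppose that $A_N(s)=s^\T U_N+s^\T Vs/2+o_p(1)$ for each $s$, with $U_N=O_p(1)$ and $V$ positive definite. Then the minimizers of $A_N$ equal $-V^{-1}U_N+o_p(1)$ \citep[Basic Corollary]{hp}.
\end{itemize}
By Chebyshev's inequality, $\PN\dot\ell=O_p(N^{-1/2})$ and, for deterministic $t\to0$,
\begin{equation}\label{expand}
R_N(\theta_0+t)-R_N(\theta_0)=t^\T\PN\dot\ell+\e\xi(Z,t)+o_p(\|t\|N^{-1/2}).
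\end{equation}

For a cube $\mathcal C$, let $\osc(z;\mathcal C)$ be the supremum of $\|g-g'\|_\infty$ over subgradients $g,g'$ of $\ell(z,\cdot)$ at points of $\mathcal C$. The mean value theorem for convex functions states that $\ell(z,\theta')-\ell(z,\theta)=g^\T(\theta'-\theta)$ for a subgradient $g$ at some point between $\theta$ and $\theta'$.

\begin{lemma}\label{osc}
For all $z,c$ and $s>0$,
\[
\osc\{z;Q(c,s)\}\le J(z;c,s)\le4q\osc\{z;Q(c,2qs)\}.
\]
For $2qs\le t_0$, the function $J_s=J(\cdot;\theta_0,s)$ satisfies $\e J_s\le Cs$ and $\e J_s^2\le C\omega(2qs)$.
\end{lemma}

\begin{proof}
Put $b=2qs$ and let $\Delta$ be the sum in \eqref{J}, so that $J=4\Delta/b$. Subtract a supporting affine function from $\ell(z,c+\cdot)$ to obtain a convex $f\ge0$ with $f(0)=0$. Then $f(\pm be_j)\le\Delta$, and hence $f\le\Delta$ on $\{\|u\|_1\le b\}$. If $\|u\|_\infty\le s$ and $g$ is a subgradient of $f$ at $u$, then
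\[
\pm bg_j/2\le f(u\pm be_j/2)-f(u)\le\Delta .
\]
This proves the first inequality. By the mean value theorem, each term of $\Delta$ is at most $b\osc\{z;Q(c,b)\}$, which proves the second. For $c=\theta_0$ we have $\Delta=\sum_j\{\xi(z,be_j)+\xi(z,-be_j)\}$, and the moment bounds follow.
\end{proof}

\begin{lemma}\label{loc}
Let $\rho\to0$ and $\sqrt N\rho\to\infty$. Let $\check R$ be a random finite convex function such that, for each fixed $s$,
\begin{equation}\label{close}
\check R(\theta_0+\rho s)-\check R(\theta_0)=R_N(\theta_0+\rho s)-R_N(\theta_0)+o_p(\rho^2).
\end{equation}
Then $\check R$ has a minimizer with probability tending to one. Every $\check\theta$ with $\check R(\check\theta)\le\check R(\theta_0)+o_p(\rho^2)$ satisfies $\check\theta-\theta_0=o_p(\rho)$.
\end{lemma}

\begin{proof}
By \eqref{expand},
\[
A_N(s):=\rho^{-2}\{\check R(\theta_0+\rho s)-\check R(\theta_0)\}=\rho^{-2}\e\xi(Z,\rho s)+o_p(1).
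\]
By the first two facts above, every subsequence has a further subsequence along which $A_N$ converges in probability, uniformly on compact sets, to a deterministic function bounded below by $c_0\|s\|^2$. Thus, for each $\gamma>0$, we have $A_N\ge c_0\gamma^2/2$ on $\{\|s\|=\gamma\}$ with probability tending to one. Since $A_N$ is convex and $A_N(0)=0$, the same bound then holds outside this sphere. Both claims follow.
\end{proof}

A sequence is $O_p(a_N)$ if it is $o_p(M_Na_N)$ for every sufficiently slowly diverging $M_N$. In particular, Lemma~\ref{loc} applied to the pilot sample gives $\tilde\theta-\theta_0=O_p(m^{-1/2})$.

\section{Proofs of Theorem~\ref{upper} and Proposition~\ref{variants}}

For the purpose of the proof, replace $\tilde\theta$ by $\theta_0$ outside $E$. This changes nothing on $E$, so we may assume that $E$ always holds. Let $\mathcal D$ be generated by the data, $\tilde\theta$ and the table. Given $\mathcal D$, the quantities $\pi_i,h,\mu$ are fixed and the $D_i$ are independent. Condition \eqref{tune} gives
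\begin{equation}\label{rel}
\epsilon^2=\delta\eta/r,\qquad \delta/r\le\epsilon\le\eta,\qquad N^{-1/2}\le\eta .
\end{equation}
Lemma~\ref{osc} gives $\tilde J\le4qJ_{(6q+1)\delta}$. Hence $\PN\tilde J=O_p(\delta)$, so $\sum_i\pi_i=O_p(r)$ and $|S|=O_p(r)$.

\medskip\noindent\emph{Step 1: accuracy of the tables.}
Up to an additive constant and errors of at most $N^{-2}$, each table is the restriction of a convex function $\bar R$. We claim that, for every deterministic sequence $\theta$,
\begin{equation}\label{table}
\{\bar R(\theta)-\bar R(\theta_0)-R_N(\theta)+R_N(\theta_0)\}I(\theta\in Q)=O_p(\tau\|\theta-\theta_0\|).
\end{equation}
For the exact and rounded tables, take $\bar R=R_N$ and $\tau=0$. For the population table, take $\bar R=R$; then \eqref{expand} gives $\tau=N^{-1/2}$.

For the thinned table, let $\bar R$ be the right side of \eqref{thin}. The expression in braces there changes by at most $\|\theta-\theta_0\|_1\tilde J(Z_i)$ between $\theta_0$ and $\theta\in Q$. In particular it does not change when $\pi_i'=0$. Given the data and $\tilde\theta$, the left side of \eqref{table} therefore has mean zero and variance at most
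\[
\frac{\|\theta-\theta_0\|_1^2}{N^2}\sum_{0<\pi_i'<1}\frac{\tilde J(Z_i)^2}{\pi_i'}\le\|\theta-\theta_0\|_1^2\,\frac{\delta\,\PN\tilde J}{rK}.
\]
So $\tau=\epsilon$ works. In all cases $\tau\le\eta$ and $\tau=O(r^{-1/2})$.

\medskip\noindent\emph{Step 2: the selected lattice point.} We show that
\begin{equation}\label{anchor}
\theta^*-\theta_0=O_p(\eta),\qquad \mu-\PN h=O_p(\tau+N^{-3/2}).
\end{equation}
Passing to subsequences, we may suppose that $K$ is bounded or tends to infinity. In the first case, $\|\theta^*-\theta_0\|_\infty\le3K\eta=O(\eta)$. In the second, let $\theta^\circ$ be a lattice point nearest to $\theta_0$. It is deterministic and lies in $Q(\tilde\theta,2\delta)$. By \eqref{expand}, \eqref{rel} and \eqref{table},
\[
\bar R(\theta^*)\le\bar R(\theta^\circ)+2N^{-2}=\bar R(\theta_0)+O_p(\eta^2).
\]
Apply Lemma~\ref{loc} to $\bar R$ with $\rho=M_N\eta$, where $M_N\to\infty$ and $M_N=o(K)$. This proves the first claim.

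For fixed $L$, on the event $\|\theta^*-\theta_0\|_\infty\le L\eta$, the points $\theta^*$ and $\theta^*+\eta e_j$ lie in $Q$ and in a deterministic set of at most $(2L+3)^q$ lattice points. Apply \eqref{table} to each of these points and divide by $\eta$. The rounding error contributes $O(N^{-2}/\eta)=O(N^{-3/2})$. Since $L$ can be taken arbitrarily large, the second claim follows.

\medskip\noindent\emph{Step 3: the residual.}
For deterministic $t$ with $\|t\|_\infty\le2\delta$, put
\[
\phi_t(z)=\ell(z,\theta_0+t)-\ell(z,\theta_0)-t^\T h(z).
\]
On the event $\|\theta^*-\theta_0\|_\infty\le L\eta$, the points $\theta_0$, $\theta_0+t$, $\theta^*$ and $\theta^*+\eta e_j$ lie in both $Q$ and $Q(\theta_0,s)$, where $s=(L+1)\eta+\|t\|$. The mean value theorem and Lemma~\ref{osc} give
\begin{equation}\label{env}
\|h-\dot\ell\|_\infty\le J_s,\qquad |\phi_t|\le\|t\|_1\min(J_s,\tilde J).
\end{equation}
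In particular, $\phi_t^2/(1+\tilde J/\delta)\le\|t\|_1^2\,\delta J_s$. The function $J_s$ is not data dependent, so Markov's inequality and \eqref{anchor} yield
\begin{equation}\label{res}
\begin{gathered}
\PN\|h-\dot\ell\|^2=o_p(1),\qquad \PN\phi_t^2=o_p(\|t\|^2),\\
\PN\frac{\phi_t^2}{1+\tilde J/\delta}=O_p\{\|t\|^2\delta(\eta+\|t\|)\}.
\end{gathered}
\end{equation}

\medskip\noindent\emph{Step 4: the weights.}
Put $w_i=1/(N\pi_i)\le1/r$ and write $p_i=w_i(1+u_i)$. We show that the maximizer of \eqref{EL} exists with probability tending to one, and that
\begin{equation}\label{u}
\sum_{i\in S}\hat u_i^2=O_p(1).
\end{equation}
Let $b_i=(1,h(Z_i)^\T)^\T$. Let $b_i^0$ equal $(1,\dot\ell(Z_i)^\T)^\T$ if this vector has norm at most $M_0$, and zero otherwise. By uniform integrability, a constant $M_0$ can be chosen so that the eigenvalues of $\Gamma_0=\e(b_i^0b_i^{0\T})$ are bounded away from zero. Define
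\[
d=(1,\mu^\T)^\T-\sum_Sw_ib_i,\qquad \Gamma=\sum_Sw_ib_ib_i^{0\T}.
\]
Given $\mathcal D$, the entries of these two sums have variances at most $C(rN)^{-1}\sum_{i\le N}\|b_i\|^2=O_p(1/r)$. Their conditional means are the corresponding full-data averages. Thus \eqref{anchor} and \eqref{res} give $d=O_p(r^{-1/2})$ and $\Gamma=\Gamma_0+o_p(1)$.

The choice $u_i^0=b_i^{0\T}\Gamma^{-1}d$ satisfies the equality constraints, because $\sum_Sw_iu_i^0b_i=d$. Also $\max_i|u_i^0|=O_p(r^{-1/2})$, so the resulting weights are positive with probability tending to one.

Let $\psi(u)=u-\log(1+u)\ge0$ and $N'=N-|S|$. Since $\sum_Sp_i\pi_i=(|S|+\sum_Su_i)/N$, maximizing \eqref{EL} is equivalent to minimizing
\[
\Phi(u)=\sum_S\psi(u_i)+N'\psi\Big(-\frac1{N'}\sum_Su_i\Big).
\]
We have $\psi(u)\le u^2$ for $|u|\le1/2$. Together with $|S|=O_p(r)$ and $r=o(N)$, this gives $\Phi(u^0)=O_p(1)$. The feasible set is compact, and $\Phi$ is lower semicontinuous and strictly convex where finite. Hence a unique minimizer $\hat u$ exists, and $\sum_S\psi(\hat u_i)=O_p(1)$. The inequality $\psi(u)\ge u^2/\{2(1+|u|)\}$ gives first $\max_i|\hat u_i|=O_p(1)$, and then \eqref{u}.

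\medskip\noindent\emph{Step 5: the weighted risk.} By the constraints,
\begin{align*}
\Delta_N(t)&:=\hat R(\theta_0+t)-\hat R(\theta_0)-R_N(\theta_0+t)+R_N(\theta_0)\\
&=\Big\{\sum_Sw_i\phi_t(Z_i)-\PN\phi_t\Big\}+\sum_Sw_i\hat u_i\phi_t(Z_i)+t^\T(\mu-\PN h).
\end{align*}
Let $v_t^2=N^{-2}\sum_{i\le N}\phi_t(Z_i)^2/\pi_i$. Given $\mathcal D$, the first term has mean zero and variance at most $v_t^2$, and $\sum_Sw_i^2\phi_t(Z_i)^2$ has mean $v_t^2$. By the Cauchy--Schwarz inequality and \eqref{u}, the first two terms are therefore $O_p(v_t)$. From \eqref{pi},
\[
v_t^2\le\frac1N\PN\phi_t^2+\frac1r\PN\frac{\phi_t^2}{1+\tilde J/\delta}.
\]
Using \eqref{rel}, \eqref{anchor} and \eqref{res}, we conclude that
\begin{equation}\label{key}
\Delta_N(t)=\|t\|\big\{O_p(\epsilon+\sqrt{\epsilon\|t\|}+\tau)+o_p(N^{-1/2})\big\}.
\end{equation}

\medskip\noindent\emph{Step 6: conclusions.}
For (a), take $\rho=M_N(\epsilon+N^{-1/2})$, where $M_N\to\infty$ so slowly that $\rho=o(\delta)$. By \eqref{key}, $\hat R$ satisfies \eqref{close}, and Lemma~\ref{loc} applies.

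For (b), both $\epsilon$ and $\tau$ are $o(N^{-1/2})$, so $N\Delta_N(s/\sqrt N)=o_p(1)$ for each $s$. By \eqref{expand} and Assumption~\ref{A1},
\[
N\{\hat R(\theta_0+s/\sqrt N)-\hat R(\theta_0)\}=s^\T\sqrt N\,\PN\dot\ell+s^\T Vs/2+o_p(1),
\]
and the same expansion holds for $R_N$. Both estimators thus equal $\theta_0-V^{-1}\PN\dot\ell+o_p(N^{-1/2})$. The central limit theorem completes (b).

For (c), we have $\tau=0$ and $\e J_s^2=O(s^2)$. Since $\pi_i\ge r/N$, \eqref{env} gives
\[
v_t\le(\PN\phi_t^2/r)^{1/2}=\|t\|\,O_p(\epsilon'+\|t\|/\sqrt r).
\]
The two preceding arguments now apply with $\epsilon'$ in place of $\epsilon$.

It remains to check the other claims of Proposition~\ref{variants}. Uniformly over $\theta\in Q$,
\[
|R_N(\theta)-R_N(\tilde\theta)|\le3q\delta\,\PN(\|\dot\ell\|_\infty+\tilde J)=o_p(1).
\]
In units of $N^{-2}$, the rounded sums are therefore integers of size $o_p(N^3)$, uniformly over the table. They are determined by their residues modulo $N^3$ with probability tending to one.

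Computing $\tilde J$ and $\tilde h$ takes $3q+1$ evaluations per observation. The thinned table takes a further $k\sum_iD_i'=O_p(K^q\cdot rK)$.

In the version without a table, $\theta^*=\tilde\theta$ and $\eta=\delta$. Then \eqref{anchor} is immediate with $\tau=0$, and Steps 3--6 are unchanged. \qed

\section{Proof of Theorem~\ref{lower}}

In this section $C$ denotes constants depending only on $q$, and $\delta,K,\eta$ take new values. We perturb a density in a thin band so that the shift of the risk minimizer is a linear function of many coefficients, to first order. Which linear function matters depends on a location that the pilot cannot identify.

\subsection{The family}

Let
\[
0<\delta\le\frac1{q\sqrt m},\quad K=\lceil Ak^{1/q}\rceil,\quad \eta=\frac\delta K,\quad M=qK^q,\quad a=a_0\sqrt{k/r}.
\]
The constants $A\ge1$ and $a_0\le1/2$, and then $\delta$, will be chosen at the end. Take $m_0\ge4$. Let $\Psi$ be the $q$th derivative of a nonzero $C^\infty$ function on $\R$ supported in $[0,1]$, scaled so that $|\Psi|,|\Psi'|\le1$.

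Partition $[0,1]^{q-1}$ into cubes $\mathcal C$ of side $1/K$. For $q=1$ there is a single cube of mass one. For $\beta\in\R^M$, define
\[
g_\beta(w,y)=\eta\sum_{\mathcal C}\sum_{j=0}^{qK-1}\beta_{\mathcal Cj}I(w\in\mathcal C)\Psi(y/\eta-j).
\]
This function vanishes outside the band $\mathcal B=\{0\le y\le q\delta\}$.

For $\vartheta\in[0,\delta]^q$ and $\beta\in[-a,a]^M$, define $F_{\vartheta,\beta}$ as follows. The covariate is $X=(1,W^\T)^\T$, with $W$ uniform on $[0,1]^{q-1}$. The conditional density of $Y$ on $[-2,2]$ is
\[
f(y\mid w)=\tfrac14\{1+x^\T\vartheta\operatorname{sgn}(y)I(|y|>1)+\partial_yg_\beta(w,y)\}\in[1/8,3/8].
\]
These distributions form $\mathcal F$. Within $\mathcal B$ the density depends only on $\beta$, and outside $\mathcal B$ only on $\vartheta$. The band always has probability $b=q\delta/4$.

Put $\Omega=\e(XX^\T)$, which is positive definite, and $G_\beta(\theta)=\e\{Xg_\beta(W,X^\T\theta)\}$. For $\|\theta\|_1<1$, integration of the density gives
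\[
4\nabla R(\theta)=\Omega(\theta-\vartheta)+G_\beta(\theta),\qquad \Omega/8\preceq\nabla^2R(\theta)\preceq3\Omega/8 .
\]
Also $\|G_\beta\|\le Ca\eta$, and $G_\beta$ is Lipschitz with constant $qa$. For $m_0$ large, strong convexity gives $\|\theta_0-\vartheta\|\le C\|G_\beta(\vartheta)\|$ and $\|\theta_0\|_1\le1/2$. Since $\Omega(\vartheta-\theta_0)=G_\beta(\theta_0)$, it follows that
\begin{equation}\label{lin}
\|\Omega(\vartheta-\theta_0)-G_\beta(\vartheta)\|\le Ca\|G_\beta(\vartheta)\| .
\end{equation}

The score $\dot\ell=x\{I(y<x^\T\theta_0)-1/2\}$ is bounded, with $B=\Omega/4$. Moreover $|\xi(z,t)|\le|x^\T t|\,I(|y-x^\T\theta_0|\le|x^\T t|)$, so $\e\xi^2(Z,t)\le C\|t\|^3$. The Hessian is continuous near $\theta_0$ and obeys the bounds above. This verifies the claims about Assumptions~\ref{A1} and \ref{A2}.

\subsection{The effect of the perturbation}

Let $\vartheta$ be uniform on $[0,\delta]^q$. Write the $l$th coordinate of $G_\beta(\vartheta)$ as $v_l^\T\beta$, where $v_l\in\R^M$ depends on $\vartheta$. Put $v=v_1$ and $\nu=\eta K^{-(q-1)/2}$.

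\begin{lemma}\label{iso}
There is $\kappa>0$, depending only on $q$, such that for all $l$ and all $u\in\R^M$,
\[
\|v_l\|\le C\nu,\qquad \e\|v\|^2=\kappa\nu^2,\qquad \e(v^\T u)^2\le C\nu^2\|u\|^2/M .
\]
\end{lemma}

\begin{proof}
On each cube, $x^\T\vartheta/\eta$ varies by at most $q-1$. Each cube therefore contributes at most $q+1$ nonzero entries to $v_l$, each of size at most $\eta K^{1-q}$. This proves the first bound.

Write $\vartheta=(\vartheta_1,\vartheta')$, let $w_{\mathcal C}$ be the lower corner of $\mathcal C$, and set $\Psi_s(t)=\int_{[0,1]^{q-1}}\Psi(t+s^\T w)\,dw$. Then
\[
v_{\mathcal Cj}=\eta K^{1-q}\,\Psi_{\vartheta'/\delta}\{(\vartheta_1+w_{\mathcal C}^\T\vartheta')/\eta-j\}.
\]
This expression vanishes for integers $j$ outside $\{0,\dots,qK-1\}$. Sum its square over $j\in\mathbb Z$ and over the cubes, and use the fact that $\vartheta_1/\eta$ is uniform on $[0,K]$. This gives the second claim with
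\[
\kappa=\int_{[0,1]^{q-1}}\int_\R\Psi_s(t)^2\,dt\,ds .
\]
The Fourier transform of $\Psi_s$ is a product of two entire functions, neither identically zero. Hence $\kappa>0$.

For the last bound, let $U(\theta)=\int g_u(w,\theta_1+w^\T\theta')\,dw$ for $\theta\in\R^q$, so that $v^\T u=U(\vartheta)$. Let hats denote Fourier transforms in the scalar argument. The transform of $U$ in $\theta_1$ is $\int\hat g_u(w,\lambda)e^{i\lambda w^\T\theta'}dw$. Plancherel's identity, first in $\theta_1$ and then in $\theta'$, gives
\[
\int_{\R^q}U^2=(2\pi)^{q-2}\iint|\hat g_u(w,\lambda)|^2|\lambda|^{1-q}\,dw\,d\lambda .
\]
For $w\in\mathcal C$ we have $\hat g_u(w,\lambda)=\eta^2\hat\Psi(\eta\lambda)\sum_ju_{\mathcal Cj}e^{-ij\eta\lambda}$. Since $\hat\Psi(s)=O(|s|^q)$ at zero and $\hat\Psi$ decays rapidly,
\[
\sup_s\sum_{l\in\mathbb Z}|\hat\Psi(s+2\pi l)|^2|s+2\pi l|^{1-q}<\infty .
\]
Substitute $s=\eta\lambda$, split the integral into periods and apply Parseval's identity. This gives $\int U^2\le C\eta^{q+2}K^{1-q}\|u\|^2$. Division by $\delta^q=(K\eta)^q$ finishes the proof.
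\end{proof}

\subsection{The information in one pass}

Let $\beta=a(\sigma+\zeta)/2$, where $\sigma$ is uniform on $\{-1,1\}^M$, $\zeta$ is uniform on $[-1,1]^M$, and $\sigma,\zeta,\vartheta$ are independent.

We first consider an \emph{auxiliary experiment}. The pilot is drawn from $F_{0,\beta}$, while the other observations and any population moments come from $F_{\vartheta,\beta}$. Since $\chi^2(F_{\vartheta,\beta},F_{0,\beta})\le(q\delta)^2/2$, Pinsker's inequality bounds the total variation distance to the true experiment by
\begin{equation}\label{tv}
q\delta\sqrt m/2 .
\end{equation}

Let $\mathcal P$ consist of the pilot, the seed, and independent uniform variables that determine the recapture indicators of the pilot points. For $i>m$, let $O_i$ be the symbol ``out'' if $Z_i\notin\mathcal B$, the symbol ``missed'' if $Z_i\in\mathcal B$ and $D_i=0$, and $Z_i$ otherwise. Write $O=(O_i)_{i>m}$.

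We also record the contribution of the band to the moments. For type II, let $\mathcal S$ be the sum of $h(Z_i)$ over $i>m$ with $Z_i\in\mathcal B$. For type I, $\int_{\mathcal B}h\,dF_{\vartheta,\beta}$ is an affine function of $\beta$ whose coefficients are determined by $\mathcal P$. By the Gram--Schmidt process, choose a $\mathcal P$-measurable $k\times M$ matrix $\Pi$ with orthonormal rows, whose row space contains that of the linear part. In this case let $\mathcal S=\Pi(\sigma+\zeta)$.

Put $\mathcal H=(\mathcal P,O,\mathcal S)$. Let $\mathcal O$ consist of $\vartheta$ and all $(Z_i,D_i)$ with $i>m$ and $Z_i\notin\mathcal B$. Everything the plan observes is a function of $(\mathcal H,\mathcal O)$. In the auxiliary experiment, $\vartheta$ is independent of $(\sigma,\zeta,\mathcal H)$. The conditional law of $\mathcal O$ given $(\sigma,\zeta,\mathcal H)$ depends only on $\mathcal H$. Hence
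\begin{equation}\label{ci}
\e(\sigma\mid\mathcal H,\mathcal O)=\e(\sigma\mid\mathcal H)=:\bar\sigma,\qquad \bar\sigma\text{ is independent of }\vartheta .
\end{equation}

\begin{lemma}\label{info}
For either type of plan, $\e\|\bar\sigma\|^2\le4k+2k\log(7M/k)$.
\end{lemma}

\begin{proof}
Pinsker's inequality in each coordinate and the independence of the coordinates give
\[
\e\|\bar\sigma\|^2\le2\sum_j\mathrm I(\sigma_j;\mathcal H)\le2\,\mathrm I(\sigma;\mathcal H),
\]
where $\mathrm I$ denotes mutual information. It suffices to bound the last quantity.

Let $P_\beta$ be the law of $(\mathcal P,O)$ given $\beta$. The pilot contributes at most $mba^2\le ra^2/4$ to $\KL(P_\beta\|P_0)$, because $m\le r^2$.

Now fix $\mathcal P$, and put $\alpha=\int_{\mathcal B}\pi\,dF_{0,0}$. In the chi-square divergence for one $O_i$, the recaptured outcomes contribute at most $a^2\alpha$, and ``out'' contributes nothing. The change in the probability of ``missed'' is at most $a(b-\alpha)$ in absolute value. It is also at most $a\alpha$, because the mass of the band is constant. That outcome has probability $b-\alpha$ under $P_0$, so it contributes at most $a^2\alpha$. The total is at most
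\[
2a^2\alpha\le4a^2\int\pi\,dF_{0,\beta}.
\]
Since $F_{0,\beta}\in\mathcal F$, the budget gives $(N-m)\e_\beta\int\pi\,dF_{0,\beta}\le r$. By the chain rule and $\KL\le\chi^2$,
\begin{equation}\label{kl}
\KL(P_\beta\|P_0)\le5ra^2\le2k .
\end{equation}
For type II, $\mathcal S$ has conditional entropy at most $k\log2$ given $\mathcal P$. Thus $\mathrm I(\sigma;\mathcal H)\le2k+k\log2$, which suffices because $M\ge k$.

For type I, let $\mathsf P$ be the law of $(\sigma,\mathcal H)$. Let $\mathsf Q$ be its law when $(\mathcal P,O)\sim P_0$ independently of $(\sigma,\zeta)$, with $\mathcal S$ given by the same formula. By \eqref{kl} and data processing, $\KL(\mathsf P\|\mathsf Q)\le2k$.

By the Cauchy--Binet formula, some $k\times k$ minor of $\Pi$ has absolute value at least $\binom Mk^{-1/2}$. Conditioning on the other coordinates of $\zeta$ shows that, under $\mathsf Q$, the density of $\mathcal S$ given $(\sigma,\mathcal P,O)$ is at most
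\[
2^{-k}\binom Mk^{1/2}\le2^{-k}(eM/k)^{k/2}.
\]
Moreover, $\mathcal S$ lies in the centred ball of radius $2\sqrt M$ in $\R^k$, whose volume is at most $(8\pi eM/k)^{k/2}$.

Obtain $\mathsf Q'$ from $\mathsf Q$ by replacing $\mathcal S$ with an independent uniform point of this ball. Then $d\mathsf Q/d\mathsf Q'\le(7M/k)^k$. Under $\mathsf Q'$, $\sigma$ and $\mathcal H$ are independent. Therefore
\[
\mathrm I(\sigma;\mathcal H)\le\KL(\mathsf P\|\mathsf Q')\le2k+k\log(7M/k).\qedhere
\]
\end{proof}

\subsection{Completion of the proof}

In the auxiliary experiment, define
\[
U=\frac{v^\T\beta}{a\nu},\qquad \hat U=\frac{e_1^\T\Omega(\vartheta-\hat\theta)}{a\nu},\qquad \Xi=\frac{v^\T\sigma}{\nu}.
\]
Lemma~\ref{iso} gives $\e\Xi^2=\kappa$ and $\e(U\Xi)=\kappa/2$. It also gives $\e U^4\le C$, because the coordinates of $\beta/a$ are independent, centred and bounded.

Let a subscript $\Lambda$ denote clipping to $[-\Lambda,\Lambda]$. Since $\e(U-U_\Lambda)^2\le C/\Lambda^2$, we can fix $\Lambda$, depending only on $q$, so that $\e(U_\Lambda\Xi)\ge3\kappa/8$. On the other hand, \eqref{ci} and Lemmas~\ref{iso} and \ref{info} give
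\[
|\e(\hat U_\Lambda\Xi)|=\frac{|\e(\hat U_\Lambda v^\T\bar\sigma)|}{\nu}\le C\Lambda\Big[\frac kM\Big\{2+\log\frac{7M}k\Big\}\Big]^{1/2}.
\]
As $M/k\ge A^q$, we can fix $A$ so that the right side is at most $\kappa/8$. The Cauchy--Schwarz inequality then yields $\|U_\Lambda-\hat U_\Lambda\|_{L^2}\ge\sqrt\kappa/4$.

By \eqref{lin},
\[
|U_\Lambda-\hat U_\Lambda|\le\min\Big\{2\Lambda,\frac{C\|\hat\theta-\theta_0\|}{a\nu}\Big\}+\frac{C\|G_\beta(\vartheta)\|}{\nu}.
\]
The last term has $L^2$ norm at most $Ca\le Ca_0$, by Lemma~\ref{iso}. Fix $a_0$ so that this is at most $\sqrt\kappa/8$. The minimum is then a variable bounded by $2\Lambda$ with second moment at least $\kappa/64$. Hence there are $c_1>0$ and $p_0\in(0,1)$ such that
\[
P(\|\hat\theta-\theta_0\|\ge c_1a\nu)\ge p_0 .
\]
These constants depend only on $q$, and in particular not on $\delta$.

Now take $\delta=p_0/(q\sqrt m)$. By \eqref{tv}, the same event has probability at least $p_0/2$ in the true experiment, averaged over $(\vartheta,\beta)$. Finally, $K\le2Ak^{1/q}$ gives
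\[
a\nu=a_0\sqrt{k/r}\;\delta K^{-(q+1)/2}\ge c_2\,(mr)^{-1/2}k^{-1/(2q)}
\]
for some $c_2>0$ depending only on $q$. \qed

\section{Proof of Corollary~\ref{size}}

(a) We have $P(E)\to1$ and $N\epsilon^2=NL^2/(n^2K)\le1/L$. Put $\gamma_N=n^{2q+1}/N^q$, which tends to infinity. Since $K\le1+L^3N/n^2$,
\[
K^q\le C(1+L^{3q}n/\gamma_N),\qquad rK^{q+1}\le C(n+L^{3q+3}N/\gamma_N),
\]
\[
\frac{K}{\sqrt N\delta}\le\frac1L\sqrt{\frac nN}+L^2\sqrt{\frac N{n^3}} .
\]
Note that $n^3\gg N$. For slowly diverging $L$, these three bounds are $o(n)$, $o(N)$ and $o(1)$. Thus \eqref{tune} holds, and Theorem~\ref{upper} and Proposition~\ref{variants} apply.

(b) Enlarge all three budgets to a common value $n'\ge m_0$ with $n'\ll N^{q/(2q+1)}$. The error bound in Theorem~\ref{lower} is then $c(n')^{-1-1/(2q)}\gg N^{-1/2}$.

(c) Let $L\to\infty$ slowly and $\delta_1=Ln^{-1/2}$. At pass $t$, take
\[
K_t=\lfloor\min(n^{1/q},\sqrt N\delta_t)\rfloor,\qquad \epsilon_t=\delta_t/\sqrt{nK_t},\qquad \delta_{t+1}=L(\epsilon_t+N^{-1/2}).
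\]
Put $\lambda=n^{-(q+1)/(2q)}\ge1/n$. Considering the two possible values of the minimum gives
\[
\epsilon_t\le C\{\lambda\delta_t+(\lambda\delta_tN^{-1/2})^{1/2}\}.
\]
By induction, $\delta_t\le(CL)^t(\lambda^{t-1}n^{-1/2}+N^{-1/2})$. Hence \eqref{tune} holds at every pass, and Theorem~\ref{upper}(a) shows successively that each event $E$ has probability tending to one. The hypothesis on $n$ gives $\lambda^Tn^{-1/2}\ll N^{-1/2}$. Thus $\lambda\delta_T\ll N^{-1/2}$ for slowly diverging $L$, and so $\epsilon_T\ll N^{-1/2}$. Theorem~\ref{upper}(b) applies to the last pass. \qed

\end{document}
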